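\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{\|#1\|_{N}}
\newcommand{\snorm}[1]{[\![#1]\!]}

\title{A Sharp and Unified Convergence Analysis of the\\ SAG and SAGA Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
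The SAG and SAGA algorithms minimize an average of $N$ smooth functions using one
component gradient per iteration. When the average is strongly convex with condition
number $\kappa$, but the components need not be convex, Zhu, Heath, and Mitra recently
showed that both methods reach accuracy $\varepsilon$ with probability $1-\delta$ in
$\tilde\cO(N\kappa\log(1/\varepsilon)\log(1/\delta))$ iterations. Under the same
assumptions, we reduce this to $\cO((N+\sqrt N\kappa)\log(N/(\varepsilon\delta)))$, with
a step-size that depends on neither $\delta$ nor the horizon. The best earlier dependence
on $N$ and $\kappa$ that we know of was $N\kappa$ for SAG and $N+N^{2/3}\kappa$ for a
restarted form of SAGA. More generally, for $L$-smooth, $\ell$-weakly convex components
with a $\mu$-strongly convex average, we obtain the factor $N+\kappa+\sqrt{NL\ell}/\mu$
for SAG, SAGA, and every method that interpolates between them. We prove that no constant
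step-size improves the corresponding rate for the expected error by more than a universal
constant. The upper bound has two steps: (i) a change of variables that removes the bias
of the update, and (ii) a comparison of the stored gradients with a moving average of
past gradients. For $\ell=0$, it gives a short proof by hand of the classical SAG rate,
up to constants.
\end{abstract}

\section{Introduction}
This paper concerns the minimization of a finite sum,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
whose $N\ge2$ components are $L$-smooth and whose average $f$ is $\mu$-strongly convex.
We write $x^*$ for the minimizer and $\kappa=L/\mu$ for the condition number. The
components are allowed to be non-convex, as they are in shift-and-invert methods for
principal component analysis \citep{garber}. Gradient descent (GD) solves
\eqref{eq:problem} to accuracy $\varepsilon$ with $\cO(N\kappa\log(1/\varepsilon))$
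component gradients. The purpose of sub-sampling is to do better than this.

\medskip\noindent\textbf{Variance-Reduction Algorithms.}
SAG \citep{SAG,SAGproof} and SAGA \citep{SAGA} keep a table with one gradient for each
component and refresh one random entry per iteration. If every $f_i$ is convex, both
replace the factor $N\kappa$ by $N+\kappa$, although the original proof for SAG relies on
computer verification. \citet{ZHM} gave a single short argument for both methods that
does not need convex components. They show that, with high probability, no entry of the
table is more than $\tilde\cO(N)$ iterations old, and then treat the methods as GD with
delays. Their factor is $N\kappa$ times a logarithm, so their theorem gives no advantage
over GD. They conjecture that the loss relative to $N+\kappa$ comes from asking for a
high-probability guarantee.

We determine the correct factor for this problem class: it is $N+\sqrt N\kappa$ for both
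algorithms. Our \textbf{contributions} are listed below and compared with earlier bounds
in Table~\ref{tab}.

\medskip\noindent$\bullet$ \textbf{Faster High-Probability Rates.}
In the setting of \citet{ZHM}, Corollary~\ref{cor:main} lowers the iteration count by a
factor of order $\min\{\kappa,\sqrt N\}$ and turns a product of logarithms into a sum. The
bound holds for all iterations simultaneously. It also improves on the in-expectation
bounds that we know of for either method in this setting.

\medskip\noindent$\bullet$ \textbf{One Proof for All Biases and Curvatures.}
Theorem~\ref{thm:main} covers a family of methods with SAG and SAGA as its endpoints, and
components with any amount $\ell\in[0,L]$ of negative curvature. For convex components, it
allows a step-size of order $1/L$ throughout the family. \citet{MG} had such a step-size
at the two endpoints, but needed order $1/(NL)$ in the middle of the family, and expected
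that this restriction could be relaxed.

\medskip\noindent$\bullet$ \textbf{Matching Lower Bounds.}
Theorem~\ref{thm:lower} shows that our exponent is optimal among constant step-sizes, up
to a universal constant, for all $N,L,\ell,\mu$ and every member of the family.
Theorem~\ref{thm:nonuniform} shows that uniform sampling is needed: changing the sampling
probabilities by constant factors can bring back the factor $N\kappa$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Method & Components & Complexity factor\\
\midrule
\citet{SAGproof} & SAG & convex & $N+\kappa$\\
\citet{SAGA} & SAGA & convex & $N+\kappa$\\
\citet{reddi} & restarted SAGA & smooth & $N+N^{2/3}\kappa$\\
\citet{ZHM} & SAG, SAGA & smooth & $N\kappa$\\
\midrule
This paper (tight) & SAG, SAGA, and between & smooth & $N+\sqrt N\kappa$\\
This paper (tight) & SAG, SAGA, and between & $\ell$-weakly convex
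 & $N+\kappa+\sqrt{NL\ell}/\mu$\\
\bottomrule
\end{tabular}
\caption{Gradient evaluations for Problem~\eqref{eq:problem}, omitting constants and
logarithms.}\label{tab}
\end{table}

\medskip\noindent\textbf{More Related Work.}
For sums of non-convex functions, \citet{SS} and \citet{garber} obtained the factor
$N+\kappa^2$ with dual-free SDCA and SVRG, and \citet{AZY} introduced bounds involving the
product of the upper and lower curvature. The closest result to ours for another algorithm
is due to \citet{AZ}, who proved the factor $N+\sqrt N\kappa$ for SVRG and accelerated it
to $N+N^{3/4}\sqrt\kappa$. His argument uses an unbiased estimator and one reference point
shared by all components. SAGA lacks the second property and SAG lacks both. The family
between SAG and SAGA was introduced by \citet{MG} and \citet{driggs}; the latter give the
factor $N\kappa$ for it.

Our first step borrows from the study of momentum. The recursion that we identify is the
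quasi-hyperbolic momentum of \citet{QHM}. Analyzing momentum through an auxiliary sequence
of plain gradient steps is a known device \citep{GFJ,SGD}, and our three sequences, along
with the use of convexity on the line through them, follow the schedule-free method of
\citet{SF}. What we add is the application of this structure to the gradient table, the
variance bound in our second step, and the lower bounds.

\section{Technical Background}\label{sec:background}
Put $p:=1/N$. The algorithms maintain an iterate $x_k$ and a table
$Y_k=(y_{1,k},\dots,y_{N,k})$ of vectors in $\R^d$, with mean $m_k:=p\sum_i y_{i,k}$. The
initial values $x_0$ and $Y_0$ are deterministic. At iteration $k$, an index $i_k$ is
drawn uniformly from $[N]:=\{1,\dots,N\}$, independently of the past, and
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\alpha g_k,\qquad
g_k:=m_k+\theta\big(\nabla f_{i_k}(x_k)-y_{i_k,k}\big).
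\end{equation}
Entry $i_k$ of the table is then overwritten with $\nabla f_{i_k}(x_k)$. Here $\alpha>0$
is the step-size and $\theta\in[p,1]$ is a fixed weight.

\medskip\noindent$\bullet$ \textbf{SAG} is the case $\theta=p$. Its direction $g_k$ is the
mean of the updated table, which is a biased estimate of $\nabla f(x_k)$.

\medskip\noindent$\bullet$ \textbf{SAGA} is the case $\theta=1$. Its direction is
\[
v_k:=m_k+\nabla f_{i_k}(x_k)-y_{i_k,k}.
\]
We use the vector $v_k$ in the analysis for every $\theta$. It satisfies
$\E_k v_k=\nabla f(x_k)$, where $\E_k$ is the expectation given $i_0,\dots,i_{k-1}$.

\begin{assumption}\label{as}
Each $f_i$ is $L$-smooth, and $f_i+\frac\ell2\norm{\cdot}^2$ is convex, where
$0\le\ell\le L$. The average $f$ is $\mu$-strongly convex, where $0<\mu\le L$.
\end{assumption}

The case $\ell=0$ is that of convex components. For $\ell=L$, the convexity requirement
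follows from smoothness, and we are in the setting of \citet{ZHM}. Suppose that $x_0=0$ and
$Y_0=0$, and that $B$ bounds the norms of $x^*$ and of a minimizer of each $f_i$. Their
main theorem takes $\tau=\lceil(8N/3)\log(NK/\delta)\rceil$ and $\alpha=1/(16L\tau)$ for a
horizon $K>\tau$, and states that with probability at least $1-\delta$, SAG and SAGA satisfy
\begin{equation}\label{eq:ZHM}
f(x_K)-f(x^*)\le 6LB^2\Big(1-\frac1{64\tau\kappa}\Big)^K .
\end{equation}

We write $r(x):=f(x)-f(x^*)$ and $r_k:=r(x_k)$. The table of exact gradients at $x$ is
$F(x):=(\nabla f_1(x),\dots,\nabla f_N(x))$, and tables carry the norm
$\tnorm{Y}^2:=p\sum_i\norm{y_i}^2$. We also abbreviate
\[
A:=L-\ell,\qquad \Lambda:=\sqrt{L\ell}.
\]

\noindent\textbf{Paper Outline.}
Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower
bounds. The standard inequalities that we use are stated in Appendix~\ref{app:facts}.

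\section{Analysis and Results}\label{sec:analysis}
Throughout this section, Assumption~\ref{as} is in force and $\theta\in[p,1]$ is arbitrary.
Section~\ref{sec:step1} gives a descent inequality whose only error term is
$\alpha^2\E_k\norm{v_k}^2$. Section~\ref{sec:step2} bounds that term, and
Section~\ref{sec:lyap} combines the two. At no point do we bound the age of a table entry.

\subsection{Step 1: Removing the Bias}\label{sec:step1}
The definitions give $g_k=(1-\theta)m_k+\theta v_k$ and $m_{k+1}=(1-p)m_k+pv_k$. So
\eqref{eq:alg} is a momentum method driven by the unbiased vectors $v_k$. Define
\[
q_k:=-\alpha Nm_k,\qquad u_k:=x_k-\theta q_k,\qquad z_k:=x_k+(1-\theta)q_k .
\]

\begin{fact}\label{fact:dyn}
For all $k\ge0$,
\[
q_{k+1}=(1-p)q_k-\alpha v_k,\qquad u_{k+1}=u_k+pq_k,\qquad z_{k+1}=z_k-\alpha v_k .
\]
\end{fact}
\begin{proof}
The first identity is the recursion for $m_k$ multiplied by $-\alpha N$. Subtracting
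$\theta$ times it from $x_{k+1}=x_k+(1-\theta)pq_k-\alpha\theta v_k$ gives the second. The
third is the sum of the first two, since $z_k=u_k+q_k$.
\end{proof}

Thus $z_k$ takes unbiased steps, $u_k$ follows it slowly, and $x_k$ lies on the segment
between them. We measure progress by
\[
U_k:=\norm{z_k-x^*}^2+\norm{q_k}^2+\omega\alpha N\,r(u_k),
\qquad \omega:=4-\theta-2p\in[2,4].
\]

\begin{lemma}[Approximate Descent]\label{lem:descent}
For every $\alpha>0$ and $k\ge0$,
\[
\E_kU_{k+1}\le U_k-\alpha r_k-\alpha r(u_k)-\alpha\mu\norm{x_k-x^*}^2
-\frac{3p}{2}\norm{q_k}^2+2\alpha^2\E_k\norm{v_k}^2 .
\]
\end{lemma}
\begin{proof}
Let $T:=\iprod{\nabla f(x_k)}{q_k}$. By Fact~\ref{fact:dyn} and $\E_kv_k=\nabla f(x_k)$,
\begin{align}
\E_k\norm{z_{k+1}-x^*}^2&=\norm{z_k-x^*}^2-2\alpha\iprod{\nabla f(x_k)}{x_k-x^*}
 -2\alpha(1-\theta)T+\alpha^2\E_k\norm{v_k}^2,\label{eq:z}\\
\E_k\norm{q_{k+1}}^2&=(1-p)^2\norm{q_k}^2-2\alpha(1-p)T+\alpha^2\E_k\norm{v_k}^2.\label{eq:q}
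\end{align}
To cancel $T$, consider the convex function $\varphi(t):=r(u_k+tq_k)$. It satisfies
$\varphi(p)=r(u_{k+1})$, $\varphi(\theta)=r_k$, and $\varphi'(\theta)=T$. Since
$p\le\theta$ and the slopes of $\varphi$ are non-decreasing,
\[
N\big(r(u_{k+1})-r(u_k)\big)\le\frac{r_k-r(u_k)}{\theta}\le T .
\]
Write $\omega=\theta+2(2-\theta-p)$. Using the middle expression with weight $\theta$ and
the last with weight $2(2-\theta-p)$, we get
\begin{equation}\label{eq:u}
\omega\alpha N\big(r(u_{k+1})-r(u_k)\big)
\le\alpha r_k-\alpha r(u_k)+2\alpha(2-\theta-p)T .
\end{equation}
The terms in $T$ cancel in the sum of \eqref{eq:z}, \eqref{eq:q}, and \eqref{eq:u}. To
finish, use $\iprod{\nabla f(x_k)}{x_k-x^*}\ge r_k+\frac\mu2\norm{x_k-x^*}^2$ and
$(1-p)^2\le1-3p/2$.
\end{proof}

The lemma places no restriction on $\alpha$: the bias has been absorbed using only the
convexity of $f$. All restrictions on the step-size will come from the second moment of
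$v_k$.

\subsection{Step 2: Bounding the Gradient Error}\label{sec:step2}
We first compare the exact gradients at two points.

\begin{lemma}[Two-Point Bound]\label{lem:two}
For all $x,w\in\R^d$,
\begin{equation}\label{eq:two}
\tnorm{F(x)-F(w)}^2\le4A\big(r(x)+r(w)\big)+\Lambda^2\norm{x-w}^2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $h:=f_i+\frac\ell2\norm{\cdot}^2$ is convex and $(L+\ell)$-smooth. Let
$c:=(x+w)/2$ and $\Delta:=\nabla h(x)-\nabla h(w)$. Apply \eqref{eq:breg} to the pairs
$(x,c)$ and $(w,c)$. The linear terms cancel, so
\[
\norm\Delta^2\le2\norm{\nabla h(x)-\nabla h(c)}^2+2\norm{\nabla h(w)-\nabla h(c)}^2
\le4(L+\ell)\big(h(x)+h(w)-2h(c)\big).
\]
By \eqref{eq:coco}, we also have $\iprod{\Delta}{x-w}\ge\norm\Delta^2/(L+\ell)$. Hence
\begin{align*}
\norm{\nabla f_i(x)-\nabla f_i(w)}^2=\norm{\Delta-\ell(x-w)}^2
&\le\frac{L-\ell}{L+\ell}\norm\Delta^2+\ell^2\norm{x-w}^2\\
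&\le4A\Big(f_i(x)+f_i(w)-2f_i(c)+\frac\ell4\norm{x-w}^2\Big)+\ell^2\norm{x-w}^2 .
\end{align*}
Average over $i$, and use $f(c)\ge f(x^*)$ and $A\ell+\ell^2=\Lambda^2$.
\end{proof}

We cannot apply \eqref{eq:two} to $Y_k$ directly, because its entries were computed at
different points. We therefore compare $Y_k$ with a table in which every component uses the
same mixture of past points. Let $\nu_0$ be the unit mass at $x_0$, and let $\nu_{k+1}$ be
$(1-p)\nu_k$ plus a mass $p$ at $x_k$. Each $\nu_k$ is a finitely supported probability
measure. Set
\[
\bar Y_k:=\int F\,d\nu_k,\qquad Q_k:=\tnorm{Y_k-\bar Y_k}^2,\qquad
R_k:=\int r\,d\nu_k,\qquad D_k:=\int\norm{w-u_k}^2\,d\nu_k(w).
\]
In particular, $\bar Y_{k+1}=(1-p)\bar Y_k+pF(x_k)$.

\begin{lemma}[Table Fluctuations]\label{lem:table}
For all $k\ge0$,
\[
\E_kQ_{k+1}=(1-p)^2Q_k+p(1-p)\tnorm{F(x_k)-Y_k}^2 .
\]
\end{lemma}
\begin{proof}
For each $i$, the two update rules give
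\[
y_{i,k+1}-\bar y_{i,k+1}=(1-p)(y_{i,k}-\bar y_{i,k})
+\big(\mathbb I\{i_k=i\}-p\big)\big(\nabla f_i(x_k)-y_{i,k}\big).
\]
Given the past, $\mathbb I\{i_k=i\}-p$ has mean zero and variance $p(1-p)$, and the other
factors are fixed. Take the expected squared norm and average over $i$.
\end{proof}

We collect the three memory terms in
\[
W_k:=N\big(4Q_k+70AR_k+80\Lambda^2D_k\big).
\]

\begin{lemma}[Gradient Bound]\label{lem:noise}
For every $\alpha>0$ and $k\ge0$,
\[
\E_k\norm{v_k}^2+\E_kW_{k+1}
\le\Big(1-\frac p8\Big)W_k+(2L+130A)\,r_k+270\Lambda^2\norm{q_k}^2 .
\]
\end{lemma}
\begin{proof}
Let $H:=\tnorm{F(x_k)-Y_k}^2$ and $J:=\tnorm{F(x_k)-\bar Y_k}^2$. Young's inequality gives
$H\le\frac32Q_k+3J$. The conditional variance of $v_k$ is at most $H$, and
$\norm{\nabla f(x_k)}^2\le2Lr_k$. Therefore
\begin{equation}\label{eq:n1}
\E_k\norm{v_k}^2\le2Lr_k+\tfrac32Q_k+3J .
\end{equation}
The same bound on $H$, inserted in Lemma~\ref{lem:table}, gives
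$\E_kQ_{k+1}\le(1-p)(1+p/2)Q_k+3pJ$. Together with the definition of $\nu_{k+1}$, this yields
\begin{equation}\label{eq:n2}
N(\E_kQ_{k+1}-Q_k)\le-\tfrac12Q_k+3J,\qquad N(R_{k+1}-R_k)=r_k-R_k .
\end{equation}
Next, $u_{k+1}=u_k+pq_k$ and $x_k-u_{k+1}=(\theta-p)q_k$. By Young's inequality,
\begin{align*}
D_{k+1}&=(1-p)\int\norm{w-u_k-pq_k}^2\,d\nu_k(w)+p(\theta-p)^2\norm{q_k}^2\\
&\le(1-p)\Big[\Big(1+\frac p2\Big)D_k+\Big(1+\frac2p\Big)p^2\norm{q_k}^2\Big]+p\norm{q_k}^2 .
\end{align*}
Since $(1-p)(1+p/2)\le1-p/2$ and $(1-p)(2+p)\le2$, it follows that
\begin{equation}\label{eq:n3}
N(D_{k+1}-D_k)\le-\tfrac12D_k+3\norm{q_k}^2 .
\end{equation}
Finally, Jensen's inequality, Lemma~\ref{lem:two}, and $\norm{x_k-u_k}\le\norm{q_k}$ give
\begin{equation}\label{eq:n4}
J\le\int\tnorm{F(x_k)-F(w)}^2\,d\nu_k(w)
\le4A(r_k+R_k)+2\Lambda^2\big(D_k+\norm{q_k}^2\big).
\end{equation}
Combining these estimates,
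\begin{align*}
\E_k\norm{v_k}^2+\E_kW_{k+1}-W_k
&\overset{(a)}\le2Lr_k-\tfrac12Q_k+15J+70A(r_k-R_k)-40\Lambda^2D_k+240\Lambda^2\norm{q_k}^2\\
&\overset{(b)}\le-\big[\tfrac12Q_k+10AR_k+10\Lambda^2D_k\big]
 +(2L+130A)r_k+270\Lambda^2\norm{q_k}^2,
\end{align*}
where $(a)$ uses \eqref{eq:n1}--\eqref{eq:n3} and $(b)$ uses \eqref{eq:n4}. The quantity in
square brackets is at least $pW_k/8$.
\end{proof}

\subsection{Designing the Lyapunov Function}\label{sec:lyap}
Lemma~\ref{lem:descent} gains a multiple of $p\norm{q_k}^2$ in each iteration. By
Lemma~\ref{lem:noise}, the noise costs a multiple of $\alpha^2\Lambda^2\norm{q_k}^2$. The
two balance when $\alpha$ is of order $1/(\Lambda\sqrt N)$, which explains the square root
in our rate. Accordingly, define
\begin{equation}\label{eq:params}
V_k:=U_k+2\alpha^2W_k,\qquad
\bar\alpha:=\min\Big\{\frac1{4L+260A},\ \frac1{22\Lambda\sqrt N}\Big\},\qquad
\rho:=\min\Big\{\frac{\alpha\mu}2,\ \frac1{8N}\Big\},
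\end{equation}
with the convention $1/0=\infty$.

\begin{lemma}[One-Step Recursion]\label{lem:onestep}
If $0<\alpha\le\bar\alpha$, then $\E_kV_{k+1}\le(1-\rho)V_k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The condition on $\alpha$ ensures that $2\alpha^2(2L+130A)\le\alpha$ and
$540\alpha^2\Lambda^2\le540p/484\le9p/8$. Adding $2\alpha^2$ times Lemma~\ref{lem:noise} to
Lemma~\ref{lem:descent} therefore gives
\begin{equation}\label{eq:drift}
\E_kV_{k+1}\le V_k-\alpha\mu\norm{x_k-x^*}^2-\frac{3p}8\norm{q_k}^2-\alpha r(u_k)
-\frac p8\cdot2\alpha^2W_k .
\end{equation}
On the other hand, $\norm{z_k-x_k}\le\norm{q_k}$ and $\omega\le4$, so
\[
V_k\le2\norm{x_k-x^*}^2+3\norm{q_k}^2+4\alpha N\,r(u_k)+2\alpha^2W_k .
\]
Comparing term by term shows that the decrease in \eqref{eq:drift} is at least $\rho V_k$.
\end{proof}

The recursion holds from $k=0$, so there is no burn-in period to analyze. Suppose that
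$m_0=0$, as is the case for the zero table. Then $q_0=0$, $u_0=z_0=x_0$, $D_0=0$, and
$R_0=r_0$. Since $140\alpha A\le1$,
\begin{equation}\label{eq:C0}
V_0\le C_0:=\norm{x_0-x^*}^2+5\alpha Nr_0+8\alpha^2N\tnorm{Y_0-F(x_0)}^2 .
\end{equation}
We arrive at our main result.

\begin{theorem}[SAG/SAGA, Strongly Convex Case]\label{thm:main}
Let Assumption~\ref{as} hold. Run \eqref{eq:alg} with $\theta\in[1/N,1]$,
$0<\alpha\le\bar\alpha$, and $m_0=0$, and let $\rho$ and $C_0$ be given by
\eqref{eq:params} and \eqref{eq:C0}. Then $\E r_k\le LC_0(1-\rho)^k$ for all $k$. Moreover,
for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
f(x_k)-f(x^*)\le\frac{LC_0}{\delta}\,(1-\rho)^k\qquad\text{for all }k\ge0 .
\end{equation}
For $\alpha=\bar\alpha$, the rate satisfies
\[
\frac1\rho\le\max\Big\{8N,\ 528\kappa,\ \frac{44\sqrt{NL\ell}}{\mu}\Big\}.
\]
For an arbitrary initial table, the same bounds hold with $V_0$ in place of $C_0$.
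\end{theorem}
\begin{proof}
By smoothness,
$r_k\le\frac L2\norm{x_k-x^*}^2\le L(\norm{z_k-x^*}^2+\norm{q_k}^2)\le LV_k$. By
Lemma~\ref{lem:onestep}, $(1-\rho)^{-k}V_k$ is a non-negative supermartingale. Taking
expectations gives the first claim, and Ville's inequality gives \eqref{eq:main}. The bound
on $1/\rho$ follows from $A\le L$.
\end{proof}

\begin{corollary}[Smooth Components]\label{cor:main}
Let each $f_i$ be $L$-smooth and $f$ be $\mu$-strongly convex. Let $B$ bound the norms of
$x^*$ and of a stationary point of each $f_i$. Run SAG or SAGA from $x_0=0$ and $Y_0=0$ with
$\alpha=1/(22L\sqrt N)$. Then, for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
f(x_k)-f(x^*)\le\frac{\sqrt N\,LB^2}{\delta}
\Big(1-\frac1{\max\{8N,\,44\sqrt N\kappa\}}\Big)^k\qquad\text{for all }k\ge0 .
\]
\end{corollary}
\begin{proof}
Take $\ell=L$, so that $A=0$, $\Lambda=L$, and $\alpha=\bar\alpha$. Smoothness gives
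$r_0\le LB^2/2$ and $\tnorm{F(0)}\le LB$. Hence
$C_0\le(1+5\sqrt N/44+8/484)B^2\le\sqrt NB^2$ for $N\ge2$.
\end{proof}

\noindent\textbf{Main Takeaways.}
To guarantee accuracy $\varepsilon$ with probability $1-\delta$, the bound \eqref{eq:ZHM}
needs a horizon $K$ of order $N\kappa\log(NK/\delta)\log(LB^2/\varepsilon)$. For the same
algorithms, assumptions, and initialization, Corollary~\ref{cor:main} needs only
\[
K\ge\max\{8N,\,44\sqrt N\kappa\}\,\log\frac{\sqrt N LB^2}{\varepsilon\delta}.
\]
The exponent in \eqref{eq:main} is the same as in expectation. Long delays do occur, but
they do not force $\log(1/\delta)$ into the exponent. What separates this setting from the
classical one is the negative curvature of the components, which enters through
$\sqrt{NL\ell}/\mu$. In particular, the classical factor $N+\kappa$ persists as long as
$\ell=\cO(L/N)$.

\begin{remark}
Apart from the smoothness and strong convexity of $f$, the proof uses only \eqref{eq:two},
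and it works for any $A,\Lambda\ge0$ for which that inequality holds. For instance, the
factor $N+\sqrt N\kappa$ remains valid under the weaker mean-square smoothness condition
$\tnorm{F(x)-F(w)}\le L\norm{x-w}$.
\end{remark}

\subsection{Extension to Convex Objectives}
The derivation of \eqref{eq:drift} is valid for $\mu=0$, provided $f$ has a minimizer $x^*$.
Summing it gives $\alpha\sum_{k<K}\E r(u_k)\le V_0$, and Jensen's inequality yields the
following bound. Note that $u_k=x_k+\theta\alpha Nm_k$ is available to the algorithm.

\begin{theorem}[SAG/SAGA, Convex Case]
Keep the hypotheses of Theorem~\ref{thm:main}, except that $f$ is only assumed to be convex
with a minimizer $x^*$. Then, for all $K\ge1$,
\[
\E f\Big(\frac1K\sum_{k=0}^{K-1}u_k\Big)-f(x^*)\le\frac{C_0}{\alpha K}.
\]
\end{theorem}

\section{Tightness of the Rates}\label{sec:lower}
We now show that no constant step-size gives a substantially better exponent. In this
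section, the indices are drawn independently from a distribution $\pi$ on $[N]$ with
smallest entry $\pi_{\min}>0$, and $Y_0=0$. Fix $N,L,\ell,\mu$, a weight $\theta\in[p,1]$,
and \emph{any} $\alpha>0$. The worst-case rate is
\[
\rho^*:=\inf\Big\{1-\limsup_{k\to\infty}(\E r_k)^{1/k}\Big\},
\]
where the infimum is over all starting points and all one-dimensional quadratic problems
satisfying Assumption~\ref{as}. A single instance with $\sum_k\E r_k=\infty$ forces
$\rho^*\le0$.

Most of our instances have the form
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12a_ix^2,\qquad x_0=1 .
\end{equation}
They satisfy Assumption~\ref{as} when every $a_i$ lies in $[-\ell,L]$ and the mean of the
$a_i$ is at least $\mu$.

\subsection{Small Step-Sizes}
For \eqref{eq:quad}, the expected state follows a linear recursion:
\[
\E y_{i,k+1}-\E y_{i,k}=\pi_i(a_i\E x_k-\E y_{i,k}),\qquad
\E x_{k+1}-\E x_k=-\alpha\big[\E m_k+\theta N(\E m_{k+1}-\E m_k)\big].
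\]
Multiply by $(1+s)^{-k-1}$ and sum over $k\ge0$. For large complex $s$, this gives
\[
\sum_{k\ge0}\frac{\E x_k}{(1+s)^{k+1}}=\frac1{\psi(s)},\qquad
\psi(s):=s+\alpha(1+\theta Ns)\,\frac1N\sum_{i=1}^N\frac{\pi_ia_i}{s+\pi_i}.
\]
The series is analytic where $|1+s|>\limsup_k|\E x_k|^{1/k}$, so $\psi$ has no zero there.
Since $\E r_k\ge\frac\mu2(\E x_k)^2$, we obtain the following.

\begin{fact}\label{fact:zero}
If \eqref{eq:quad} satisfies Assumption~\ref{as} and $\psi(s_0)=0$, then
$\rho^*\le1-|1+s_0|^2$.
\end{fact}

\begin{lemma}[Slow Modes]\label{lem:slow}
For every $\pi$, we have $\rho^*\le\min\{\pi_{\min},\,4\alpha\mu\}$.
\end{lemma}
\begin{proof}
Choose $j$ with $\pi_j=\pi_{\min}$. Let $f_j(x)=\frac\mu2(x-N)^2$, let
$f_i(x)=\frac\mu2x^2$ for $i\ne j$, and let $x_0=0$. Then $x^*=1$, and the iterate stays at
$0$ until $j$ is drawn. Hence $\E r_k\ge\frac\mu2(1-\pi_{\min})^k$ and
$\rho^*\le\pi_{\min}$.

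For the second bound, we may now assume that $4\alpha\mu\le\pi_{\min}\le1/N$. Take
$a_i=\mu$ for all $i$ in \eqref{eq:quad}. At $s=-2\alpha\mu$, we have $0\le1+\theta Ns\le1$
and $0<\pi_i/(s+\pi_i)\le2$. So $\psi(-2\alpha\mu)\le0<\psi(0)$, and $\psi$ has a zero in
$[-2\alpha\mu,0)$. Fact~\ref{fact:zero} gives $\rho^*\le1-(1-2\alpha\mu)^2\le4\alpha\mu$.
\end{proof}

\subsection{Large Step-Sizes}
The next two lemmas correspond to the two restrictions in the definition of $\bar\alpha$.

\begin{lemma}[Instability from Random Delays]\label{lem:unstable1}
Let $\pi$ be uniform, and take $a_1=L$ and $a_2=\dots=a_N=0$ in \eqref{eq:quad}. If
$\alpha L\ge\sqrt2$, then $\sum_k\E x_k^2=\infty$.
\end{lemma}
\begin{proof}
Let $t_1<t_2<\cdots$ be the iterations at which index $1$ is drawn. Then $x_{t_1}=1$, and
$g_k=pLx_{t_n}$ for $t_n<k<t_{n+1}$. Therefore
\[
x_{t_{n+1}}=x_{t_n+1}-(t_{n+1}-t_n-1)\,\alpha pL\,x_{t_n}.
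\]
The gap $t_{n+1}-t_n$ is geometric with variance $(1-p)/p^2$, and is independent of
$(x_{t_n},x_{t_n+1})$. A second moment is at least the expected conditional variance, so
$\E x_{t_{n+1}}^2\ge(1-p)\alpha^2L^2\,\E x_{t_n}^2\ge\E x_{t_n}^2$. Hence
$\sum_k\E x_k^2\ge\sum_n\E x_{t_n}^2=\infty$.
\end{proof}

\begin{lemma}[Instability from Unequal Curvatures]\label{lem:unstable2}
Let $\pi$ be uniform, and let the numbers $a_i$ in \eqref{eq:quad} have mean $\mu$ and
variance $\sigma^2:=p\sum_i(a_i-\mu)^2$. If $\sigma\ge200\mu\sqrt N$ and
$\alpha\sigma\sqrt N>300$, then $\sum_k\E x_k^2=\infty$.
\end{lemma}

The proof, given in Appendix~\ref{app:unstable}, has two parts. Movement of the iterate
makes the table inaccurate and so creates noise, and noise in turn moves the iterate. Under
the hypotheses of the lemma, this feedback amplifies the noise. We can now assemble the
lower bound.

\begin{theorem}[Lower Bound, Uniform Sampling]\label{thm:lower}
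Let $\pi$ be uniform. For all $N\ge2$, $0\le\ell\le L$, $0<\mu\le L$, $\theta\in[1/N,1]$,
and $\alpha>0$,
\[
\rho^*\le\min\Big\{\frac1N,\ \frac6\kappa,\ \frac{4800\,\mu}{\sqrt{NL\ell}}\Big\}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:slow} gives the first bound, which implies the second if $\kappa<N$. If
$\kappa\ge N$, the instance of Lemma~\ref{lem:unstable1} satisfies Assumption~\ref{as}. So
either $\rho^*\le0$, or $\alpha<\sqrt2/L$ and $\rho^*\le4\alpha\mu\le6/\kappa$.

Let $\Gamma:=\sqrt{NL\ell}/\mu$. If $\Gamma\le\max\{\kappa,800N\}$, the third bound follows
from the first two. Otherwise $N\ell>L$ and $\kappa\ge\Gamma/\sqrt N>2$. Put
$n:=\lfloor N\min\{\ell/L,1/2\}\rfloor$. Then $n\ge1$, and consequently $n\ge N\ell/(4L)$.
Choose
\[
a_i=\mu+\frac L2\quad(i\le n),\qquad a_i=\mu-\frac{nL}{2(N-n)}\quad(i>n).
\]
These numbers have mean $\mu$. They lie in $[-\ell,L]$, because $\mu\le L/2$ and
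$nL/(2(N-n))\le nL/N\le\ell$. Their variance is at least $(n/N)L^2/4\ge L\ell/16$, so
$\sigma\ge\mu\Gamma/(4\sqrt N)\ge200\mu\sqrt N$. By Lemma~\ref{lem:unstable2}, either
$\rho^*\le0$ or $\alpha\le300/(\sigma\sqrt N)$. In the latter case,
$\rho^*\le4\alpha\mu\le4800/\Gamma$.
\end{proof}

\noindent\textbf{Main Takeaways.}
Theorems~\ref{thm:main} and~\ref{thm:lower} together show that, for every
$\theta\in[1/N,1]$,
\[
\sup_{\alpha>0}\rho^*=\Theta\bigg(\frac1{N+\kappa+\sqrt{NL\ell}/\mu}\bigg),
\]
with universal constants. In the worst case, the bias of SAG therefore neither helps nor
hurts by more than a constant factor.

The lower bound also applies to tail bounds of the form \eqref{eq:main}. On a quadratic
instance, $r_k\le M^{k+1}$ holds surely for some $M$. Suppose that
$\mathbb P(r_k>C\delta^{-1}(1-\rho')^k)\le\delta$ for all $k$ and $\delta$, where $\rho'<1$.
Integrating the tail gives $\E r_k=\cO(k(1-\rho')^k)$. If such a bound holds on every
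instance, then $\rho'\le\rho^*$. We do not claim that the joint dependence on $\varepsilon$
and $\delta$ is optimal among all possible forms of tail bound.

\subsection{Extension to Non-Uniform Sampling}
\citet{ZHM} also treat indices generated by an ergodic Markov chain with mixing time
$t_{\mathrm{mix}}$, and obtain an exponent of order $\pi_{\min}/(t_{\mathrm{mix}}\kappa)$ up
to a logarithm. Our improvement cannot be carried over to that generality, even for
independent indices, for which $t_{\mathrm{mix}}=1$.

\begin{theorem}[Lower Bound, Non-Uniform Sampling]\label{thm:nonuniform}
Let $N$ be even, $\ell=L$, and $\kappa\ge9$. Suppose that half of the indices have
probability $p_1\in(0,1/(2N)]$ each, and the others have probability $p_2=2/N-p_1$ each.
Then $\rho^*\le24\pi_{\min}/\kappa$ for all $\theta\in[1/N,1]$ and $\alpha>0$.
\end{theorem}
\begin{proof}
Here $\pi_{\min}=p_1$. If $\alpha<6p_1/L$, the claim follows from Lemma~\ref{lem:slow}.
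Otherwise, take $a_i=L$ on the first half and $a_i=2\mu-L$ on the second. Then
$(s+p_1)(s+p_2)\psi(s)$ is the monic cubic
\[
\chi(s)=s(s+p_1)(s+p_2)+\alpha(1+\theta Ns)(\mu p_1p_2-cs),\qquad
c:=\tfrac12(p_2-p_1)L-\mu p_2 .
\]
Since $p_1\le p_2/3$, we have $c\ge p_2(L/3-\mu)$. Using $\theta Np_1\le1/2$ and
$\mu\le L/9$, the coefficient of $s$ satisfies
\[
\chi'(0)=p_1p_2(1+\alpha\theta N\mu)-\alpha c
\le p_2\Big(p_1-\frac{\alpha L}3+\frac{3\alpha\mu}2\Big)
\le p_2\Big(p_1-\frac{\alpha L}6\Big)\le0 .
\]
A monic real polynomial whose roots all have negative real part has positive coefficients.
So $\chi$ has a root $s_0$ with $\operatorname{Re}s_0\ge0$. This root is a zero of $\psi$,
and Fact~\ref{fact:zero} gives $\rho^*\le0$.
\end{proof}

\noindent\textbf{Main Takeaway.}
With probabilities $1/(2N)$ and $3/(2N)$, the delays have the same order as under uniform
sampling, yet the best rate for the expected error is $\cO(1/(N\kappa))$. The size of the
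delays alone therefore does not determine the rate. This theorem concerns the update
\eqref{eq:alg}; it does not cover variants that reweight the correction term using $\pi$
\citep{qian}.

\section{Conclusion and Future Work}
We determined, up to universal constants, the best worst-case linear rate that SAG, SAGA,
and the methods between them attain with a constant step-size under uniform sampling. For
smooth components with a strongly convex average, the complexity factor is
$N+\sqrt N\kappa$, and the upper bound holds with high probability at all iterations
simultaneously.

Our lower bounds are specific to these methods, and accelerated algorithms are faster when
$\kappa\gg\sqrt N$ \citep{AZ}. Since our argument uses the convexity of $f$ and uniform
sampling, it does not improve the results of \citet{ZHM} for non-convex objectives, Markov
sampling, or deterministic orders. It would be interesting to know whether the factor
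$N+\sqrt N\kappa$ survives under random reshuffling or in the presence of a proximal term,
and whether Theorem~\ref{thm:lower} has a counterpart for almost-sure rates.

\appendix

\section{Useful Facts}\label{app:facts}
We call $h$ $M$-smooth if $\nabla h$ is $M$-Lipschitz, and $\mu$-strongly convex if
$h-\frac\mu2\norm{\cdot}^2$ is convex. A convex $M$-smooth function satisfies, for all $x$
and $w$ \citep[Theorem~2.1.5]{nesterov},
\begin{align}
\norm{\nabla h(x)-\nabla h(w)}^2&\le2M\big(h(x)-h(w)-\iprod{\nabla h(w)}{x-w}\big),
\label{eq:breg}\\
\norm{\nabla h(x)-\nabla h(w)}^2&\le M\iprod{\nabla h(x)-\nabla h(w)}{x-w}.\label{eq:coco}
\end{align}
Taking $h=f$ and $w=x^*$ in \eqref{eq:breg} gives $\norm{\nabla f(x)}^2\le2Lr(x)$.

We use Young's inequality in the form
$\norm{a+b}^2\le(1+\eta)\norm a^2+(1+1/\eta)\norm b^2$ for $\eta>0$. Ville's inequality
states that a non-negative supermartingale $(M_k)$ with deterministic $M_0$ satisfies
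$\mathbb P(\sup_kM_k>M_0/\delta)\le\delta$.

\section{Proof of Lemma~\ref{lem:unstable2}}\label{app:unstable}
For a random sequence $X=(X_k)_{k\ge0}$ of scalars, let
$\snorm X:=(\sum_k\E X_k^2)^{1/2}$. For a sequence of tables, replace $X_k^2$ by
$\tnorm{X_k}^2$. Suppose, for a contradiction, that $\snorm x<\infty$. Define $\bar x_0:=0$
and $\bar x_{k+1}:=(1-p)\bar x_k+px_k$, and set
\begin{gather*}
e_k:=x_k-\bar x_k,\qquad \xi_k:=v_k-\mu x_k,\qquad b_k:=m_k-\mu\bar x_k,\\
G_k:=F(x_k)-Y_k,\qquad Z_k:=Y_k-F(\bar x_k).
\end{gather*}
The $\xi_k$ are martingale differences with $\E\xi_0^2=\sigma^2>0$. The map $F$ is linear,
$\snorm{\bar x}\le\snorm x$, and
$\E_k\tnorm{Y_{k+1}}^2=(1-p)\tnorm{Y_k}^2+p\tnorm{F(x_k)}^2$. Hence all of these sequences
have finite norm.

\medskip\noindent\textbf{(i) Movement creates noise.}
The table $F(\bar x_k)$ obeys the same recursion as $\bar Y_k$, so the proof of
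Lemma~\ref{lem:table} gives
\[
\E\tnorm{Z_{k+1}}^2=(1-p)^2\,\E\tnorm{Z_k}^2+p(1-p)\,\E\tnorm{G_k}^2 .
\]
Summing over $k$ and using $Z_0=0$, we get $\snorm Z^2=\frac{1-p}{2-p}\snorm G^2$. Since
$F(e_k)=G_k+Z_k$ and $\tnorm{F(e_k)}\ge\sigma|e_k|$, it follows that
$\sigma\snorm e\le2\snorm G$.

The entries of $G_k$ have mean $\mu x_k-m_k=\mu e_k-b_k$, and $\xi_k$ is entry $i_k$ of
$G_k$ minus this mean. Thus $\tnorm{G_k}^2=\E_k\xi_k^2+(\mu e_k-b_k)^2$. Also, $b_0=0$ and
$b_{k+1}=(1-p)b_k+p\xi_k$, so $\snorm b\le\snorm\xi$. Therefore
$\snorm G\le2\snorm\xi+\mu\snorm e$, and $(\sigma-2\mu)\snorm e\le4\snorm\xi$. Since
$\sigma\ge10\mu$,
\begin{equation}\label{eq:loop1}
\sigma\snorm e\le5\snorm\xi .
\end{equation}

\noindent\textbf{(ii) Noise creates movement.}
The triple $(x_k,m_k,\bar x_k)$ solves a linear system with constant coefficients and input
$\xi_k$:
\begin{gather*}
x_{k+1}=x_k-\alpha\big[(1-\theta)m_k+\theta(\mu x_k+\xi_k)\big],\\
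m_{k+1}=(1-p)m_k+p(\mu x_k+\xi_k),\qquad \bar x_{k+1}=(1-p)\bar x_k+px_k .
\end{gather*}
So $e_k=\E e_k+\sum_{j<k}h_{k-j}\xi_j$ for a deterministic sequence $(h_n)_{n\ge1}$.
Martingale differences are orthogonal, and hence
\begin{equation}\label{eq:loop2}
\snorm e^2\ge\snorm\xi^2\sum_{n\ge1}h_n^2 .
\end{equation}
In particular, $(h_n)$ is square-summable.

To compute $\hat h(\zeta):=\sum_nh_n\zeta^{-n}$, put $t:=N(\zeta-1)$ and transform the
system with zero initial state. This gives
\[
(1+t)\hat m=\mu\hat x+\hat\xi,\qquad t\hat x=-\alpha N(1+\theta t)\hat m,\qquad
\hat e=\frac t{1+t}\,\hat x,
\]
and therefore
\[
\hat h(\zeta)=-\alpha N\,\frac t{1+t}\,
\Big(\frac{t(1+t)}{1+\theta t}+\alpha N\mu\Big)^{-1}.
\]
This function is rational with square-summable coefficients, so it has no pole in
$|\zeta|\ge1$. By Parseval's identity, $\sum_nh_n^2$ is the mean of $|\hat h|^2$ over the
unit circle. When $\frac14\le|t|\le\frac12$,
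\[
\Big|\frac t{1+t}\Big|\ge\frac15,\qquad\Big|\frac{t(1+t)}{1+\theta t}\Big|\le\frac32 .
\]
On the unit circle, this range of $|t|$ consists of two arcs, each of length at least
$1/(4N)$. Together they cover at least a fraction $1/(16N)$ of the circle. Hence
\begin{equation}\label{eq:loop3}
\Big(\sum_nh_n^2\Big)^{1/2}\ge\frac{\alpha\sqrt N}{20\,(3/2+\alpha N\mu)} .
\end{equation}

Since $0<\snorm\xi<\infty$, combining \eqref{eq:loop1}--\eqref{eq:loop3} gives
\[
\alpha\sigma\sqrt N\le150+100\,\alpha N\mu\le150+\tfrac12\alpha\sigma\sqrt N,
\]
where the last step uses $\sigma\ge200\mu\sqrt N$. Thus $\alpha\sigma\sqrt N\le300$,
contrary to the hypothesis. \qed

\end{document}
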